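# How many spectral lines does finite-time exploration need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample targeted exploration excites a linear system with a multi-sine whose frequencies lie on the Fourier grid of the experiment. We ask how many spectral lines are needed before this restriction stops costing input energy. In steady state, $n+1$ sinusoids are lossless for a known single-input system of order $n$. We show that in finite time the answer is $\Theta(n^2)$. For fixed $\varepsilon>0$ and every horizon, one set of $O(n^2)$ lines matches the excitation of any input with $1+\varepsilon$ times its energy. This holds with transients included, for arbitrarily light damping, and simultaneously for all systems in a prior ellipsoid with a small-gain margin. Conversely, for a chain of first-order lags, every choice of $L$ lines costs a factor of at least $1+cn^2/L$. Allowing only zero-phase cosines costs a worst-case factor between 2 and 11.

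## I. Introduction

The use of multi-sines in experiment design rests on Carathéodory's theorem. For a known single-input system of order $n$, every steady-state information matrix can be produced by $n+1$ sinusoids at the same input power [2], [3]. Finite-sample analyses have kept sinusoidal and periodic inputs [4]–[7], with guarantees that take effect once the transients have decayed. Venkatasubramanian, Köhler and Allgöwer [1] instead fix the horizon $T$ and bound the transient explicitly. They minimize the energy of a sum of $L$ cosines on the grid $\{0,1/T,\dots,(T-1)/T\}$, subject to an a priori accuracy guarantee over an ellipsoid of systems. The frequencies are left to the user, and the classical count offers no guidance, because finite-time excitation is not a linear function of the line powers.

We determine how many lines this input class needs in order to compete with arbitrary inputs of the same length. For systems with one input, the worst-case number $L^\star$ needed to come within a factor $1+\varepsilon$ of the least energy satisfies
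$$c\,n^2\varepsilon^{-1}\le L^\star\le C\,n^2\varepsilon^{-6}\log^2(2/\varepsilon).\tag{1}$$
The worst case is taken over all horizons, all accuracy targets, and all priors with $\kappa\le1/2$ in Assumption 1 below. Thus neither a long horizon nor slow transients can force many lines, but the classical linear count fails. The frequencies in the upper bound do not depend on the target, so they can be selected before the amplitudes, as in [1].

*Outline:* Section II poses the question, and Section III collects two classical tools. Section IV proves the upper bound. Section V proves the lower bound, using the family of systems from which the example in [1] is drawn.

*Notation:* The symbols $c,C$ denote positive absolute constants that may change between occurrences. A sequence is identified with $g(z)=\sum_k g_kz^k$, so $z$ is the delay. We write $\int$ for the mean over the unit circle, $|\cdot|$ for the pointwise Euclidean norm, $\|g\|^2=\int|g|^2$, and $\|g\|_\infty=\sup_{|z|=1}|g|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the operator and Frobenius norms, and $\mathsf H$ is the conjugate transpose.

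The projection $P_{\mathcal I}$ keeps the coefficients in an interval or half-line $\mathcal I\subset\mathbb Z$, and $[g]=P_{[0,T-1]}g$. A causal, possibly vector-valued $h$ defines the finite-horizon operator $\mathcal T_hu=[hu]$. We use repeatedly that $\mathcal T_{gh}=\mathcal T_g\mathcal T_h$, and that $\|\mathcal T_h\|\le\|h\|_\infty$ for stable $h$.

## II. Problem Statement

The system is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R$, and sub-Gaussian disturbances $w_k$. Its parameter is $\theta=[A,B]$.

**Assumption 1.** The parameter lies in $\Theta_0=\{\theta:\|(\theta-[\hat A_0,\hat B_0])D_0^{1/2}\|_{\rm F}\le1\}$, where $D_0\succ0$, $\hat A_0$ is Schur stable, and
$$\kappa:=\max_{|z|=1}\left\|D_0^{-1/2}\begin{bmatrix}(I-z\hat A_0)^{-1}\\0\end{bmatrix}\right\|<1.$$

The set $\Theta_0$ is the prior of [1]. The condition $\kappa<1$ is the small-gain test for the stability of all its members.

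Let $\Phi$ have columns $\phi_k=[x_k^\top,u_k]^\top$ for $0\le k<T$. Split it as $\Phi=\Phi_{\rm u}+\Phi_{\rm w}$ into the responses to the input and to the disturbance. The *excitation* of $u\in\mathbb R^T$ is
$$G_\theta(u)=\Phi_{\rm u}\Phi_{\rm u}^\top .$$
It includes the transient exactly.

*Exploration goal:* The least-squares estimate should satisfy $\|(\hat\theta_T-\theta)D_{\rm des}^{1/2}\|_{\rm F}\le1$ with high probability. By [1, Proposition 1 and Lemma 6], it suffices to ensure $\Phi\Phi^\top\succeq\bar\beta D_{\rm des}$, where $\bar\beta$ depends on the input only through the logarithm of an energy cap. We have $\Phi\Phi^\top\succeq\frac12G_\theta(u)-\|\Phi_{\rm w}\|^2I$, and $\Phi_{\rm w}$ does not depend on $u$. An a priori guarantee therefore takes the form
$$G_\theta(u)\succeq D\quad\text{for all }\theta\in\Theta_0.\tag{2}$$

Conditions of this form are also necessary at high accuracy. Let the noise be i.i.d. $\mathcal N(0,\sigma^2I)$, apply $\sqrt\tau\,u$ with $G_\theta(u)\succ0$, and let $D_{\rm des}=\tau D_1$ with $D_1$ of rank one. As $\tau\to\infty$, the rows of $\sqrt\tau(\hat\theta_T-\theta)$ converge to independent $\mathcal N(0,\sigma^2G_\theta(u)^{-1})$ vectors. The limiting success probability is at least $1-\delta$ exactly when $G_\theta(u)\succeq\sigma^2\chi^2_{n,1-\delta}D_1$. We study (2) for an arbitrary target $D\succeq0$.

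**Definition 1.** Let $\Omega_T=\{0,1/T,\dots,(T-1)/T\}$ and $\bar u(\omega)=u(e^{-j2\pi\omega})/T$. An input *has its lines in* $S\subseteq\Omega_T$ if $\bar u$ vanishes on $\Omega_T\setminus S$. The corresponding orthogonal projection is $\Pi_S$. A *cosine input* is one for which $\bar u$ is real on $\Omega_T$, or equivalently $u_k=u_{T-k}$ for $0<k<T$.

A real sinusoid on the grid occupies at most two lines. The cosine inputs are exactly those used in [1].

Let $E_T$ be the least energy $\|u\|^2$ under (2). Let $E_T(S)$ be the least energy among inputs with lines in $S$, and $E_T^{\cos}(S)$ the least among cosine inputs with lines in $S$. We ask how large $S$ must be for these energies to be comparable.

## III. Preliminaries: Spectral factors and notch filters

By a *spectrum* we mean a nonnegative even trigonometric polynomial $f$. By the Fejér–Riesz theorem [8], a nonzero spectrum equals $|v_f|^2$ for a unique real polynomial $v_f$ of the same degree with $v_f(0)>0$ and no zeros in $|z|<1$. Set $v_0=0$. The first lemma is the classical minimum energy-delay property [9], stated for several signals.

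**Lemma 1.** *If polynomials $u_i$ satisfy $\sum_i|u_i|^2=f$ on the unit circle, then $\sum_i\|[hu_i]\|^2\le\|[hv_f]\|^2$ for every causal $h$. The map $f\mapsto v_f$ is continuous on spectra of bounded degree.*

A *stable denominator of order $N$* is a real polynomial $q=\prod_{i=1}^N(1-\lambda_iz)$ with all $|\lambda_i|<1$. Let $\mathcal R_q$ be the space of functions $p/q$ with $p$ real and $\deg p\le N$. Identifying $p$ with its coefficient vector, define a symmetric matrix $G_q(u)$ by
$$p^\top G_q(u)\,p=\|[pu/q]\|^2 .$$
By Lemma 1, the map $f\mapsto G_q(v_f)$ is continuous and concave in the semidefinite order.

The second lemma follows from a theorem of Halász [10], [11].

**Lemma 2.** *For every integer $s\ge1$ there is a real polynomial $\psi$ with $\|\psi\|_\infty\le1$ and $\psi(0)=e^{-2N/s}$, such that $\psi h$ is a polynomial of degree at most $Ns$ for all $h\in\mathcal R_q$.*

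Both lemmas are proved in Appendix I. Lemma 2 is the origin of the quadratic count. When $Ns$ is a fixed fraction of $T$, the filter $\psi$ gives every $h$ a short memory, while $\|1-\psi\|^2\le2(1-\psi(0))=O(N^2/T)$. So $\psi$ differs appreciably from one only on a total bandwidth of $O(N^2)$ grid spacings.

## IV. A sufficient number of spectral lines

We first treat a fixed stable denominator $q$ of order $N$. Section IV-A selects the lines. Section IV-B shows that they nearly attain every finite-horizon gain, and Section IV-C turns this into a matrix inequality. Section IV-D adds parametric uncertainty.

Throughout, $H$ denotes a column vector, of any length, with entries in $\mathcal R_q$.

### A. Frequency selection

Let $0<\eta\le\eta_0$, where $\eta_0\le1/36$ is a small absolute constant. Set
$$M=\lceil\eta^{-3/2}\rceil,\qquad s=\lfloor T/(2MN)\rfloor,\qquad r=2^{-1/T}.$$
Then $(1-\eta)^{2M}\le\eta^2$ and $1/(2T)\le1-r\le1/T$. Suppose that $s\ge1$, and take $\psi$ from Lemma 2.

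**Lemma 3.** *There is a set $\Xi$ of at most $6MN^2$ points on the unit circle, closed under conjugation, such that $\max_\Xi|\psi H|\ge(1-\eta)\|\psi H\|_\infty$ for all $H$.*

The proof is in Appendix I. We combine the filter and these points into one function,
$$F=1-\psi+\sum_{\xi\in\Xi}F_\xi,\qquad F_\xi(z)=\frac{1-r}{1-r\bar\xi z}.$$
It has real coefficients, and its real part is positive on the closed disc. The selected lines are
$$S=\{\omega\in\Omega_T:\ |F(re^{-j2\pi\omega})|>\eta^{9/2}\}.\tag{3}$$
This set is symmetric, so $\Pi_S$ preserves real inputs and cosine inputs.

Define a weighted norm and the *leakage* by
$$\|g\|_*^2=\int|g|^2|F|^{-8/9},\qquad \ell(g)^2=\int|g|^2\min\{1,\eta^4|F|^{-8/9}\}.$$
Note that $\ell(g)\le\min\{\|g\|,\eta^2\|g\|_*\}$.

**Lemma 4.** *The following hold for all square-summable $g$ and all $\mathcal I$.*

*(a) $|S|\le CN^2\eta^{-6}$.*

*(b) $\ell(P_{\mathcal I}g)\le C\ell(g)$ and $\|(I-\Pi_S)[g]\|\le C\ell(g)$.*

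*(c) $\|P_{\mathcal I}g\|_*\le C\|g\|_*$ and $\|(1-\psi)g\|_*\le2\|g\|$. For $\xi\in\Xi$, the tone $e_\xi=T^{-1/2}\sum_{k=0}^{T-1}\bar\xi^kz^k$ satisfies $\|e_\xi\|_*\le C$.*

Appendix II contains the proof. If $s=0$, then $T<2MN$, and we take $S=\Omega_T$ and $\ell=0$. Parts (a) and (b) remain true in that case.

### B. Near-extremal inputs with small leakage

Let $\mathcal F_d$ be the set of spectra of degree less than $d$ with $\|v_f\|\le1$ and $\ell(v_f)\le C_0\eta$. After squaring, both constraints are linear in $f$, so $\mathcal F_d$ is compact and convex.

**Proposition 1.** *If the absolute constant $C_0$ is large enough, then every $H$ satisfies*
$$\max_{f\in\mathcal F_d}\|[Hv_f]\|^2\ge a(1-5\eta)\|\mathcal T_H\|^2$$
*for both $(d,a)=(T,1)$ and $(d,a)=(\lceil T/2\rceil,\frac12)$.*

The proof, in Appendix III, distinguishes two cases. If the short-memory system $\psi H$ nearly attains the gain, a single tone is nearly extremal. Otherwise the extremal input itself has small leakage.

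### C. From gains to matrix inequalities

Projecting onto $S$ perturbs an input only slightly. This alone is not enough, because $G_q$ can be badly conditioned and a small perturbation can erase its weak directions. We use a fixed point to find an input that compensates for its own projection error.

**Proposition 2.** *For every $u\in\mathbb R^T$ there is a real input $\tilde u$ with lines in $S$ such that $G_q(\tilde u)\succeq G_q(u)$ and $\|\tilde u\|^2\le(1+C\eta)\|u\|^2$. There is also a cosine input with these properties if $1+C\eta$ is replaced by $6+2\sqrt5+C\eta$.*

See Appendix IV for the proof.

### D. Parametric uncertainty and main result

The poles vary over $\Theta_0$, but a power of the nominal denominator serves for all of them.

**Lemma 5.** *Under Assumption 1, let $k\ge2$ satisfy $2\kappa^k<1$. Let $q=\det(I-z\hat A_0)^k$, of order $nk$. If $G_q(\tilde u)\succeq G_q(u)$, then*
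$$G_\theta(\tilde u)\succeq\Big(\frac{1-2\kappa^k}{1+2\kappa^k}\Big)^2G_\theta(u)\quad\text{for all }\theta\in\Theta_0 .$$

This is proved in Appendix V.

**Theorem 1.** *Under Assumption 1, let $T\ge1$ and $\varepsilon\in(0,1)$. There is a set $S\subseteq\Omega_T$, depending only on $T$, $\varepsilon$, $\kappa$ and the eigenvalues of $\hat A_0$, with*
$$|S|\le C\,n^2\varepsilon^{-6}\Big(1+\frac{\log(2/\varepsilon)}{\log(1/\kappa)}\Big)^2$$
*and the following property. For every $u\in\mathbb R^T$, some $\tilde u\in\mathbb R^T$ with lines in $S$ satisfies*
$$\|\tilde u\|^2\le(1+\varepsilon)\|u\|^2,\qquad G_\theta(\tilde u)\succeq G_\theta(u)\quad\text{for all }\theta\in\Theta_0 .$$
*With $11$ in place of $1+\varepsilon$, $\tilde u$ can be taken to be a cosine input. In particular, for every target $D$,*
$$E_T(S)\le(1+\varepsilon)E_T,\qquad E_T^{\cos}(S)\le11E_T .$$

*Proof.* Let $\eta=c\varepsilon$, and let $k\ge2$ be the least integer with $\kappa^k\le\eta$. Take $q$ from Lemma 5 and $S$ from (3). Lemma 4(a), with $N=nk$, bounds $|S|$.

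Multiply the inputs of Proposition 2 by $(1+2\eta)/(1-2\eta)$. By Lemma 5, they then dominate $u$ for every $\theta\in\Theta_0$. Their energy factors are at most $1+C\eta$ and $6+2\sqrt5+C\eta$. Since $6+2\sqrt5<10.5$, a small enough $c$ gives the claim. ∎

### E. Discussion

The closest earlier result is the steady-state count [2], [3]. The proof of Lemma 5 also applies to steady-state excitation, and there it shows that $nk+1$ sinusoids suffice for the whole ellipsoid. The quadratic growth in (1) is therefore caused by the finite horizon, and not by the uncertainty.

The guarantees for periodic inputs in [4], [5], [7] require experiments that are long compared with the decay of the transient. Time-domain design [12] has no such requirement, but it uses all $T$ degrees of freedom. The comparison of restricted and unrestricted experiments in [13] concerns duration under bounded errors. We are not aware of an earlier bound on the number of lines that is uniform in both horizon and damping, or of a superlinear lower bound that persists for a known system.

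Theorem 1 concerns the input class of [1]. It does not assert that the semidefinite program of [1] attains these energies. Our amplitudes come from an existence argument, and we do not claim an efficient algorithm for them.

## V. Example: Quadratically many lines are necessary

Let $J$ be the $n\times n$ upper shift matrix, and consider the chain
$$\hat A_0=\rho(I+J),\qquad \hat B_0=[0,\dots,0,\rho]^\top.\tag{4}$$
The example in [1] has $n=3$ and $\rho=0.49$. For $\rho$ near one, a suitable combination of the regressors responds mainly to the first $T/n^2$ input samples. A multi-sine with few lines cannot concentrate its energy there.

**Lemma 6.** *Let $n,L\ge1$ and $T\ge C(n^2+L)$. There is a real sequence $h_k$, polynomial in $k$ of degree less than $n$, whose gain $\gamma=\|\mathcal T_h\|>0$ is attained by a real unit vector $u^\star$ with $u_0^\star\ne0$. Moreover, every unit vector $u$ satisfies*
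$$\|[hu]\|^2\le\frac{\gamma^2}{1+cn^2/L}\quad\text{if $u$ has at most $L$ lines},\tag{5}$$
$$\|[hu]\|^2\le\gamma^2\Big(\frac12+\frac C{n^2}+\frac{Cn}{\sqrt T}\Big)\quad\text{if $u$ is a cosine input}.\tag{6}$$

Appendix VI gives the proof.

**Theorem 2.** *Let $n,L\ge1$ and $T\ge C(n^2+L)$. There are $\rho\in(0,1)$, an arbitrarily small prior $\Theta_0$ centered at (4) with $\kappa\le1/2$, and a target $D$, such that $0<E_T<\infty$ and*
$$E_T(S)\ge\Big(1+\frac{cn^2}{L}\Big)E_T\quad\text{for every }S\subseteq\Omega_T\text{ with }|S|\le L,$$
$$E_T^{\cos}(\Omega_T)\ge\Big(2-\frac C{n^2}-\frac{Cn}{\sqrt T}\Big)E_T .$$
*The target may be taken positive definite or of rank one.*

*Proof.* First let $\rho=1$. By controllability, the transfer function from $u$ to $v^\top\phi$ ranges bijectively over $\{p/(1-z)^n:\deg p\le n\}$ as $v$ ranges over $\mathbb R^{n+1}$. Hence some $v$ has the impulse response $h$ of Lemma 6.

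Let $G^\star$ be the excitation of $u^\star$. It is positive definite, because $[pu^\star/(1-z)^n]=0$ forces $p=0$ when $u_0^\star\neq0$ and $T>n$. For small $\nu>0$, take
$$D=(1-\nu)G^\star\quad\text{or}\quad D=(1-\nu)G^\star vv^\top G^\star/\gamma^2 .$$
In both cases $D\prec G^\star$ and $v^\top Dv=(1-\nu)\gamma^2$.

Now take $\rho<1$ close to one, and then let $D_0$ be a large multiple of $I$. Then $\kappa\le1/2$, and $u^\star$ satisfies (2) by continuity, so $0<E_T\le1$.

Every feasible $u$ has $v^\top G_\theta(u)v\ge(1-\nu)\gamma^2$ at the center of $\Theta_0$. As $\rho\to1$, this quadratic form converges to $\|[hu]\|^2$ uniformly on the unit sphere. For $\nu$ and $1-\rho$ small enough, (5) and (6) give both bounds after adjusting the constants. ∎

Theorems 1 and 2 together prove (1). With the classical $n+1$ sinusoids, the energy can exceed the optimum by a factor of order $n$, even if the grid frequencies, amplitudes and phases are all chosen optimally.

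## VI. Conclusion

For single-input systems, $\Theta(n^2)$ grid lines are necessary and sufficient for near-optimal exploration at every horizon. Fixing all phases to zero costs a constant factor, which no number of lines removes. The exact dependence on $\varepsilon$, frequencies off the grid, and systems with several inputs remain open.

## Appendix I: Proofs of Lemmas 1–3

*Lemma 1.* Assume $f\ne0$. The rational column $\beta=(u_i/v_f)_i$ has no poles in the open disc and has norm one on the circle. Hence $\mathcal T_\beta$ is a contraction, and it maps $[hv_f]$ to $([hu_i])_i$.

If $f_m\to f$, every limit point $v$ of the bounded sequence $v_{f_m}$ satisfies $|v|^2=f$ and $v(0)\ge0$. By Hurwitz's theorem, $v$ is identically zero or has no zeros in the open disc. Uniqueness gives $v=v_f$. ∎

*Lemma 2.* Halász's theorem ([10]; see [11, Section 1]) gives a monic polynomial of degree $s$ that vanishes at $1$ and has supremum norm at most $e^{2/s}$ on the circle. Reverse its coefficients, take their real parts, and divide by $e^{2/s}$. The result $\psi_1$ satisfies $\psi_1(1)=0$, $\psi_1(0)=e^{-2/s}$ and $\|\psi_1\|_\infty\le1$.

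Set $\psi(z)=\prod_i\psi_1(\lambda_iz)$. It is real, and $\psi/q$ is a polynomial of degree at most $N(s-1)$. ∎

*Lemma 3.* We apply Fekete points to a high power, as in [14]. Let $k=MN$. The functions $|\psi/q|^{2k}p$, with $p$ a real trigonometric polynomial of degree at most $Nk$, form a space of dimension $m=2Nk+1\le3MN^2$. This space contains $|\psi H|^{2k}$.

Choose $m$ points of the circle that maximize the modulus of the interpolation determinant. The associated Lagrange functions are bounded by one, so $\|\psi H\|_\infty^{2k}\le m\max|\psi H|^{2k}$, with the maximum over these points. Since $\eta\le1/36$,
$$m\le N^2\eta^{-2}\le\eta^{-2N}\le(1-\eta)^{-2k}.$$
Let $\Xi$ consist of these points and their conjugates. ∎

## Appendix II: Proof of Lemma 4

On the closed disc, $\operatorname{Re}(1/F_\xi)\ge1$ and $|\psi|\le1$. Hence $|F_\xi|\le1$ and
$$|F|\ge\operatorname{Re}F_\xi\ge|F_\xi|^2,\qquad |F|\ge\operatorname{Re}(1-\psi)\ge\tfrac12|1-\psi|^2.\tag{7}$$
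For causal $g$, the discrete Parseval identity and the Cauchy–Schwarz inequality give
$$\frac1T\sum_{\zeta^T=1}|g(r\zeta)|^2=\sum_{k=0}^{T-1}\Big|\sum_{l\ge0}g_{k+lT}\,r^{k}2^{-l}\Big|^2\le\frac43\|g\|^2.\tag{8}$$

**Part (a).** Let $t=\eta^{9/2}$ and $g=F/(F+t)$. Since $\operatorname{Re}(1/g)\ge1$, we have $|g|^2\le\operatorname{Re}g$, and so $\|g\|^2\le g(0)\le F(0)/t$. Also $|g|\ge1/2$ wherever $|F|>t$. By (8), $|S|\le6TF(0)/t$. Finally, $s\ge T/(4MN)$ gives
$$TF(0)\le2NT/s+|\Xi|\le14MN^2 .$$

**Part (c).** The first bound is the Helson–Szegő argument [15]. Put $\alpha=4\pi/9$, and write $F^{-8/9}=|F|^{-8/9}e^{j\vartheta}$ with $|\vartheta|\le\alpha$. Split $g=g_++g_-$ into its nonnegative and negative times. Analyticity gives $\int g_-^{\mathsf H}g_+F^{-8/9}=0$. Since $|1-e^{j\vartheta}\cos\alpha|\le\sin\alpha$, it follows that
$$|\langle g_+,g_-\rangle_*|\le\sin\alpha\,\|g_+\|_*\|g_-\|_* .$$
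Therefore $\|g_\pm\|_*\le\|g\|_*/\cos\alpha$. Shifts are isometries, so the same bound holds for all half-lines. An interval is the intersection of two half-lines.

The second bound follows from (7) and $|1-\psi|\le2$.

For the third, define
$$\mathcal Dg=\sum_{k=0}^{T-1}r^{-k}g_kz^k=[g]+\sum_{k=1}^{T-1}(r^{-k}-r^{1-k})P_{[k,T-1]}g .$$
The coefficients on the right are positive and sum to at most $2$, so $\|\mathcal Dg\|_*\le C\|g\|_*$. We have $e_\xi=\mathcal Dg$ for
$$g=T^{-1/2}\sum_{k\in\mathbb Z}r^{|k|}\bar\xi^kz^k=T^{-1/2}\,\frac{1+r}{1-r}\,|F_\xi|^2 .$$
By (7), $\|g\|_*^2\le16T\int|F_\xi|^2\le16TF_\xi(0)\le16$.

**Part (b).** We have $[g](\zeta)=(\mathcal Dg)(r\zeta)$, and $\eta^4|F(r\zeta)|^{-8/9}\ge1$ at the grid points outside $S$. Applying (8) to $F^{-4/9}\mathcal Dg$ yields
$$\|(I-\Pi_S)[g]\|\le C\eta^2\|g\|_* .\tag{9}$$
Now write $g=g'+g''$, where $g'$ is the restriction of $g$ to the part of the circle on which $|F|>t$. Then $\ell(g)^2=\eta^4\|g'\|_*^2+\|g''\|^2$. Apply part (c) and (9) to $g'$. For $g''$, use that orthogonal projections contract $\|\cdot\|$. Both claims follow. ∎

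## Appendix III: Proof of Proposition 1

We may assume $\|\mathcal T_H\|=1$. Parts I and II construct a unit vector $u\in\mathbb C^T$ with
$$\|[Hu]\|^2\ge1-5\eta,\qquad \ell(u)\le C\eta.\tag{10}$$
If $s=0$, a top singular vector does this. Otherwise put $H_0=\psi H$, a polynomial of degree at most $Ns\le T/(2M)$.

**Part I. The case $\|H_0\|_\infty>1-\eta$.** Lemma 3 gives $\xi\in\Xi$ with $|H_0(\xi)|\ge(1-\eta)^2$. For $Ns\le k<T$, the $k$th coefficient of $H_0e_\xi$ is $T^{-1/2}\bar\xi^kH_0(\xi)$. Hence
$$\|[He_\xi]\|^2\ge\|[H_0e_\xi]\|^2\ge\big(1-\tfrac1{2M}\big)(1-\eta)^4\ge1-5\eta .$$
Lemma 4(c) gives $\ell(e_\xi)\le C\eta^2$, so $u=e_\xi$ satisfies (10).

**Part II. The case $\|H_0\|_\infty\le1-\eta$.** Take unit vectors with $\mathcal T_Hu=y$ and $\mathcal T_H^{\mathsf H}y=u$. Then $\mathcal T_{H_0}u=[\psi y]$ and $\mathcal T_{H_0}^{\mathsf H}y=[\bar\psi u]$. With $X=\mathcal T_{H_0}^{\mathsf H}\mathcal T_{H_0}$, this gives
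$$g:=(I-X)u=[(1-\bar\psi)u]+\big[H_0^{\mathsf H}[(1-\psi)y]\big].$$
We have $\|g\|\le1$, and $\|g\|_*\le C$ by Lemma 4(c). To invert $I-X$, we treat the two ends of the experiment separately.

Write $g=g^{(1)}+g^{(2)}$, with $g^{(1)}$ supported before time $\lceil T/2\rceil$ and $g^{(2)}$ from that time on. Let
$$P_1=P_{[0,\infty)},\quad P_2=P_{(-\infty,T-1]},\quad Y_i=P_iH_0P_i,\quad X_i=Y_i^{\mathsf H}Y_i .$$
Each application of $X$ or $X_i$ widens a support by at most $Ns$ on either side, including the intermediate step. Since $MNs\le\lfloor T/2\rfloor$, we have $X^lg^{(i)}=X_i^lg^{(i)}$ for $l\le M$.

All three operators have norm at most $(1-\eta)^2$. The terms $l>M$ of each Neumann series therefore have total norm at most $\eta$. Hence
$$u=\sum_{i=1}^2(I-X_i)^{-1}g^{(i)}+e,\qquad\|e\|\le4\eta.\tag{11}$$

We bound the half-line inverses by Wiener–Hopf factorization. Let $W\succeq\eta I$ be a Hermitian matrix trigonometric polynomial. The matrix Fejér–Riesz theorem [8] gives $W=Q^{\mathsf H}Q$, where $Q^{\pm1}$ are bounded and can be chosen both causal (for $i=1$) or both anticausal (for $i=2$). On the range of $P_i$,
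$$(P_iWP_i)^{-1}=Q^{-1}P_iQ^{-\mathsf H}.$$
Pointwise $\|Q^{-1}\|\le\eta^{-1/2}$, so Lemma 4(c) bounds this operator by $C/\eta$ in the norm $\|\cdot\|_*$. The constant does not depend on the size of $W$.

Because $H_0$ is causal, on the respective half-lines we have
$$I-X_1=P_1(1-|H_0|^2)P_1,\qquad I-Y_2Y_2^{\mathsf H}=P_2(I-H_0H_0^{\mathsf H})P_2 .$$
Both symbols are at least $\eta I$. Moreover,
$$(I-X_2)^{-1}=I+Y_2^{\mathsf H}(I-Y_2Y_2^{\mathsf H})^{-1}Y_2 .$$
Thus $\|(I-X_i)^{-1}g^{(i)}\|_*\le C/\eta$ for both $i$. By (11), $\ell(u)\le\eta^2\cdot C/\eta+4\eta$, which proves (10).

**Part III. Passing to spectra.** Let $u^{(1)},u^{(2)}$ be the coefficientwise real and imaginary parts of $u$. Since $H$ is real and the weight in $\ell$ is even, each of $\|u\|^2$, $\|[Hu]\|^2$ and $\ell(u)^2$ is the sum of its values at $u^{(1)}$ and $u^{(2)}$. Lemma 1, with $f=|u^{(1)}|^2+|u^{(2)}|^2$, proves the case $d=T$.

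For $d=\lceil T/2\rceil$, write $v_f=v'+z^dv''$, with both parts of degree less than $d$. Let $f'=|v'|^2+|v''|^2$. By Lemma 4(b), $f'\in\mathcal F_d$ if $C_0$ is large enough. By Lemma 1,
$$\|[Hv_f]\|^2\le2\|[Hv']\|^2+2\|[Hv'']\|^2\le2\|[Hv_{f'}]\|^2 .\qquad∎$$

## Appendix IV: Proof of Proposition 2

**Part I. A common setup.** Let $\varphi=(1+\sqrt5)/2$. For free phases take $(d,a,b)=(T,1,1)$ and $Rv=v$. For cosine inputs take
$$(d,a,b)=(\lceil T/2\rceil,\tfrac12,2\varphi^2),\qquad Rv=\varphi\,[v(z)+z^Tv(1/z)],$$
so that $Rv$ is a cosine input. We claim that every $f\in\mathcal F_d$ satisfies
$$\|Rv_f\|^2\le b,\qquad\|(I-\Pi_S)Rv_f\|\le C\eta,\qquad G_q(Rv_f)\succeq G_q(v_f).\tag{12}$$

For free phases this follows from Lemma 4(b). For cosine inputs, the two summands have disjoint supports and equal moduli on the circle. With Lemma 4(b), this gives the first two bounds.

For the third, assume $f\neq0$ and let $d'=T-d+1>T/2$. The function $\beta=z^{d-1}v_f(1/z)/v_f(z)$ is analytic in the disc and unimodular on the circle. With $\mathcal N=\mathcal T_{z^{d'}\beta}$, every causal $h$ satisfies
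$$[hRv_f]=\varphi(I+\mathcal N)[hv_f].$$
The contraction $\mathcal N$ annihilates the sequences supported in $[d',T-1]$, and its range consists of such sequences. Hence $(I+\mathcal N)^{-1}=I-\mathcal N$ has norm at most $\left\|\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]\right\|=\varphi$. This proves (12).

**Part II. The fixed point.** Define the continuous map
$$\Delta(f)=G_q(Rv_f)-G_q(\Pi_SRv_f).$$
To $\Lambda=\sum_ip_ip_i^\top\succeq0$ associate $H=(p_i/q)_i$, so that $\operatorname{tr}\Lambda G_q(v)=\|[Hv]\|^2$. By (12), $\operatorname{tr}\Lambda\Delta(f)\le C_1\eta\|\mathcal T_H\|^2$ for an absolute constant $C_1$.

By homogeneity we may assume $\|u\|^2=a(1-5\eta)-C_1\eta$, which exceeds $a/2$ if $\eta_0$ is small. Proposition 1 then gives, for all $f\in\mathcal F_d$ and $\Lambda\succeq0$,
$$\operatorname{tr}\Lambda\big(G_q(u)+\Delta(f)\big)\le\max_{f'\in\mathcal F_d}\operatorname{tr}\Lambda G_q(v_{f'}).$$

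The symmetric matrices lying below some $G_q(v_{f'})$ form a closed convex set, by Lemma 1. A linear functional bounded above on this set is given by some $\Lambda\succeq0$. By separation,
$$\mathcal K(f)=\{f'\in\mathcal F_d:\ G_q(v_{f'})\succeq G_q(u)+\Delta(f)\}$$
is nonempty. It is convex by concavity, and $\mathcal K$ has a closed graph by continuity. Kakutani's fixed-point theorem gives $f\in\mathcal K(f)$.

For $\tilde u=\Pi_SRv_f$, we obtain
$$G_q(Rv_f)\succeq G_q(v_f)\succeq G_q(u)+G_q(Rv_f)-G_q(\tilde u).$$
Hence $G_q(\tilde u)\succeq G_q(u)$. Also $\|\tilde u\|^2\le b\le(b/a+C\eta)\|u\|^2$. In the two cases, $b/a$ equals $1$ and $4\varphi^2=6+2\sqrt5$. ∎

## Appendix V: Proof of Lemma 5

Fix $\theta\in\Theta_0$, and let $Z(z)=z(A-\hat A_0)(I-z\hat A_0)^{-1}$. Assumption 1 gives $\|Z\|_{\rm F}\le\kappa$ on the closed disc. By Schur's inequality, the eigenvalues of $Z$ satisfy $\sum_i|\mu_i|^2\le\kappa^2$, and hence $\sum_i|\mu_i|^k\le\kappa^k$. The stable scalar filter $m=\det(I-Z^k)$ therefore satisfies
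$$\|m-1\|_\infty\le e^{\kappa^k}-1\le2\kappa^k .$$
It factors as
$$m=\prod_{\zeta^k=1}\det(I-\zeta Z)=\frac1q\prod_{\zeta^k=1}\det\big(I-z\hat A_0-\zeta z(A-\hat A_0)\big).$$

For $v\in\mathbb R^{n+1}$, we have $v^\top G_\theta(u)v=\|[hu]\|^2$, where $h=p/\det(I-zA)$ and $\deg p\le n$. The factor with $\zeta=1$ cancels this denominator, so $mh\in\mathcal R_q$. Consequently,
$$(1+2\kappa^k)\|[h\tilde u]\|\ge\|[mh\tilde u]\|\ge\|[mhu]\|\ge(1-2\kappa^k)\|[hu]\|.\qquad∎$$

## Appendix VI: Proof of Lemma 6

**Part I. Construction.** For $n\ge2$, let $m=\lfloor(n+1)/3\rfloor$. We use a Jackson-type kernel and its tail integral,
$$Q(\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^6,\qquad K(x)=\frac{\int_x^1Q(y)\,dy}{\int_0^1Q(y)\,dy}.$$
Here $Q$ is a polynomial of degree $3(m-1)$, so $\deg K<n$. On $[0,1]$ we have $0\le Q(x)\le\min\{1,(m^2x)^{-3}\}$. Also $Q(x)\ge(2/\pi)^6$ for $x\le m^{-2}$. For $n=1$, take $K=1$.

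Put $b=T/n^2\ge1$. Let $g_i=K(i/T)$ for $0\le i<T$, and $g_i=0$ for $i\ge T$. Then $g$ is nonnegative and nonincreasing, with
$$g_0=1,\qquad g_i\ge\tfrac12\ \text{ for }i\le cb,\qquad g_i\le C(1+i/b)^{-2}.\tag{13}$$

Let $h_k=K((T-1-k)/T)$. Reversing the order of the outputs turns $\mathcal T_h$ into the Hankel matrix $\Gamma=(g_{i+l})_{0\le i,l<T}$. Its upper-left block and its row sums show that $cb\le\gamma\le Cb$. By the Perron–Frobenius theorem, $\Gamma u^\star=\gamma u^\star$ for a unit vector $u^\star\ge0$.

**Part II. Few lines, and cosine inputs.** A unit vector with at most $L$ lines satisfies $|u_k|\le\sqrt{L/T}$. By (13), $|(\Gamma u)_i|\le C\sqrt{L/T}\,b\,(1+i/b)^{-1}$. Summing the squares gives
$$\|\Gamma u\|^2\le C_2\gamma^2L/n^2$$
for an absolute constant $C_2$. This proves (5) when $L\le n^2/(2C_2)$.

A unit cosine input has energy at most $1/2$ on $0<k<T/2$. Its sample at $k=0$ contributes at most $\|g\|\le C\sqrt b$ to $\|\Gamma u\|$. Its samples at $k\ge T/2$ contribute at most $\sum_{i\ge T/2}g_i\le Cb/n^2$. Hence $\|\Gamma u\|\le\gamma(2^{-1/2}+Cb^{-1/2}+Cn^{-2})$, which proves (6).

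**Part III. A spectral gap.** Suppose that $v\ge0$ and $\|v\|\le1$, and that $y=\Gamma v/\gamma$ has $\|y\|\ge\beta>0$. Then $y$ is nonincreasing, and $y_i\le Cb^{-1/2}(1+i/b)^{-3/2}$ by the Cauchy–Schwarz inequality. Thus
$$\beta^2\le\sum_{l<i}y_l^2+y_i\sum_ly_l\le Ci/b+C\sqrt b\,y_i .$$
It follows that $y_i\ge c_\beta/\sqrt b$ for $i\le c_\beta b$, where $c_\beta>0$ depends only on $\beta$. Any two such vectors $y$ therefore have inner product at least $c_\beta^3$. The vector $u^\star$ is one of them, so $u_0^\star\ge c/\sqrt b$.

Now let $v\perp u^\star$ be a real unit vector with $\|\Gamma v\|\ge\gamma/2$. Let $v_\pm$ be its positive and negative parts, and put $v'=v_++v_-$. Then $\|\Gamma v'\|\ge\gamma/2$, so
$$\langle v',u^\star\rangle=\langle\Gamma v'/\gamma,u^\star\rangle\ge c .$$
Since $v\perp u^\star$, we get $\|\Gamma v_\pm\|/\gamma\ge\langle v_\pm,u^\star\rangle\ge c/2$. The inner-product bound, applied to $\Gamma v_\pm/\gamma$, gives
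$$\|\Gamma v\|^2=\|\Gamma v'\|^2-4\langle\Gamma v_+,\Gamma v_-\rangle\le(1-c)\gamma^2 .$$
The same bound is immediate if $\|\Gamma v\|<\gamma/2$. Therefore every unit vector $u$ with lines in a set $S$ satisfies
$$\frac{\|\Gamma u\|^2}{\gamma^2}\le1-c\big(1-\langle u,u^\star\rangle^2\big)\le1-c\,\|(I-\Pi_S)u^\star\|^2.\tag{14}$$

**Part IV. The Fourier tail of $u^\star$.** Put $u_T^\star=0$ and $\delta_i=u_i^\star-u_{i+1}^\star$ for $0\le i<T$. Then
$$(1-z)u^\star(z)=u_0^\star-z\delta(z),\qquad\gamma\delta_i=\sum_l(g_{i+l}-g_{i+l+1})u_l^\star .$$
The differences of $g$ are nonnegative and sum to one, so $\|\delta\|\le1/\gamma\le C/b$. By the discrete Parseval identity, at most $CT/b=Cn^2$ grid points have $|\delta(\zeta)|>u_0^\star/2$.

Let $|S|\le L$, and let $L'=L+\lceil Cn^2\rceil$ with this constant. The hypothesis on $T$ ensures $2L'<T$. Among the frequencies $l/T$ with $1\le l\le2L'$, at least $L'$ lie outside $S$ and satisfy $|\delta(\zeta)|\le u_0^\star/2$. At each of them $|1-\zeta|\le4\pi L'/T$, so $|u^\star(\zeta)|^2\ge cT^2/(bL'^2)$. Hence
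$$\|(I-\Pi_S)u^\star\|^2\ge\frac{L'}T\cdot\frac{cT^2}{bL'^2}=\frac{cn^2}{L'} .$$
In the remaining range $L>n^2/(2C_2)$ we have $L'\le CL$, and (14) gives (5). ∎
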